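# The Long Run Outcomes of Satisficing Behaviour in Generic Two-Player Games

Claude

*Autonomous unpublished manuscript*

Sarin and Yi located the long run outcomes of their satisficing model in two special classes of games. We extend the analysis to every finite two-player game without payoff ties. When satisficing levels adjust slowly and shocks are rarer still, play concentrates, at an explicit rate, on a nonempty set of *robust* action profiles defined by payoff rankings alone. This ordinal prediction is exact: each robust profile is the only long run outcome of some game with the same rankings. The concentration bound also holds in both of Sarin and Yi's classes, ties included, and in the $n$-person Prisoner's Dilemma. In an open set of three-player games, no robust profile exists.

**Keywords:** Satisficing, Two-Player Game, Stochastic Stability, Invariant Distribution

**JEL Classification:** C72, C73, D83

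## Ⅰ. Introduction

An agent who satisfices, in the sense of Simon (1956), keeps what works and looks elsewhere only when it disappoints her. When two such agents meet, the search of one changes the experience of the other, and with it the standard by which the other judges success. There is no evident reason why they should settle down, especially if the game has no pure equilibrium.

Sarin and Yi (2020), henceforth SY, model an agent who keeps two numbers: a valuation of her current action and a satisficing level. They let shocks vanish and then make the level adjust slowly. Their Proposition 5 concerns two-player games with a unilaterally competitive Nash equilibrium, and says that play concentrates on that equilibrium and the payoff dominant profiles. Their Proposition 7 obtains efficiency in a class of coordination games. Other games are left open, as is the question whether all the listed outcomes survive.

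Related results concern other rules. Karandikar et al. (1998) obtain cooperation in a class of $2\times2$ games. Chasparis et al. (2013) reduce aspiration learning to a finite chain and obtain efficiency in coordination games. For general two-player games the closest work is Bendor et al. (2001), where aspirations are fixed within long rounds of reinforcement learning. Their pure steady states are individually rational, and are either efficient or protected Nash equilibria. Arieli and Babichenko (2012) and Marden et al. (2014) design rules that lead to approximate or exact efficiency in generic games.

We keep SY's rule and treat every two-player game without payoff ties, as well as many with ties. Long run play concentrates on *robust* profiles, which can be read off a finite graph. The main step is to show that such profiles exist and are reached from every state. The resulting bound holds at positive shock probabilities, provided shocks are rare relative to the adjustment of levels. Conversely, each robust payoff vector is the only one selected in some ordinally equivalent game, so no sharper prediction can be based on rankings.

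Section Ⅱ sets out the model, Section Ⅲ treats two players and Section Ⅳ more than two. Section Ⅴ concludes. Proofs are collected in the Appendix.

## Ⅱ. The Model

There are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions and a payoff function $\pi_i$ on $A=\prod_iA_i$. For vectors, $x>y$ means $x\ge y$ and $x\ne y$, while $x\gg y$ means strict inequality in every coordinate. A profile $a$ is *efficient* if no $b$ has $\pi(b)>\pi(a)$. It is *individually rational* if $\pi(a)\ge m$, where $m_i=\max_{a_i}\min_{a_{-i}}\pi_i(a)$.

### 1. Satisficing Behaviour

A state consists of a profile $a$, satisficing levels $s$ and valuations $v$, with $s_i,v_i$ in the convex hull of $\pi_i(A)$. Player $i$'s *shortfall* is $y_i=(s_i-v_i)^+$. Her next level is
$$s_i'=s_i-\lambda y_i .$$
Independently of the others, she switches to a uniformly chosen different action with probability
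$$q(y_i)=\min\{1-h,\;cy_i\}.$$
If the new profile is $a'$, her valuation becomes
$$v_i'=\begin{cases}(1-\rho)v_i+\rho\pi_i(a')&\text{if }a_i'=a_i,\\ \pi_i(a')&\text{otherwise.}\end{cases}$$
The parameters $c>0$, $h\in(0,1)$ and $\rho\in(0,1]$ are fixed, and $\lambda\in(0,1)$ is small. These rules define the *unperturbed process*.

### 2. Trembling Behaviour

In each period each player is independently shocked with probability $\varepsilon$. A *tremble* draws her next action uniformly from $A_i$. A *level shock* sets $s_i'=(1-\xi)s_i+\xi v_i$, where $\xi$ is an independent draw from a fixed distribution with support $[0,1]$. A shock is a tremble, a level shock or both, with fixed probabilities of which the first two are positive. Whatever is not shocked follows the rules above.

### 3. Long Run Distributions

The resulting chain is weak Feller on a compact space, so it has an invariant distribution. Let $\mu_{\varepsilon,\lambda}$ be any one, and use the same symbol for its marginal on $A$. We work in the range
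$$0<\varepsilon<\tfrac13,\qquad \varepsilon\log(1/\varepsilon)\le\lambda\le\lambda_0, \tag{1}$$
which accommodates SY's order of limits. A profile $a$ *persists* if
$$\limsup_{\lambda\to0}\ \limsup_{\varepsilon\to0}\ \mu_{\varepsilon,\lambda}(a)>0.$$

For $B\subset A$ and $\Delta>0$, let $S_\Delta(B)$ be the set of states with $a\in B$ and $\pi_i(a)-\Delta\le s_i\le\pi_i(a)+\varepsilon^2$ for all $i$. We say that *play concentrates on $B$* if for every $\Delta>0$ there are $C,\kappa,\lambda_0>0$ such that, throughout (1),
$$\mu_{\varepsilon,\lambda}\big(S_\Delta(B)\big)\ \ge\ 1-C\big(\varepsilon\log(1/\varepsilon)+e^{-\kappa/\lambda}\big). \tag{2}$$

## Ⅲ. Two-Player Games

### 1. Robust Profiles

The two definitions below apply to any $n$. Let $\Sigma=\prod_i\pi_i(A)$. Given $\sigma\in\Sigma$, player $i$ is *short* at $a$ if $\pi_i(a)<\sigma_i$. A profile is *satisfactory* if nobody is short at it.

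**Definition 1** The *search graph* $G_\sigma$ has vertex set $A$. From a satisfactory profile there is an edge to each unilateral deviation. From any other profile there is an edge to each profile obtained by changing only the actions of short players.

A set is *closed* if no edge leaves it, and a *sink* is a minimal nonempty closed set. Sinks are strongly connected. A *trap* is a sink with no satisfactory profile. A sink is *competitive* if at most one player is short at each of its profiles.

**Definition 2** A profile $a$ is *robust* if

1. it lies in a sink $Y(a)$ of $G_{\pi(a)}$,
2. no $b\in Y(a)$ has $\pi(b)>\pi(a)$, and
3. $Y(a)$ is competitive or equals $A$.

Thus players accustomed to $\pi(a)$ can always find their way back after a tremble, and meet no Pareto improvement on the way. With two players the third condition is automatic, because a profile at which both are short has edges to all others. Let $R$ be the set of robust profiles. For $a\in R$, put $Z(a)=\{b\in Y(a):\pi(b)=\pi(a)\}\subset R$.

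The definition formalises SY's idea of robustness to single trembles. Sinks were proposed as a solution concept by Goemans et al. (2005). Paths on which only dissatisfied players move are studied by Yongacoglu et al. (2024), for whom satisfaction means playing a best reply.

A strict Nash equilibrium $a^*$ is *unilaterally competitive* if no unilateral deviation from it lowers another player's payoff. Its *payoff dominant* set $D(a^*)$ consists of the efficient profiles $b$ with $\pi(b)\gg\pi(a^*)$.

Call a two-player game *regular* if, for all individually rational $a$ and $b$,
$$\pi_1(a)=\pi_1(b)\iff\pi_2(a)=\pi_2(b).$$
Games in which neither player has a payoff tie are regular. So are all zero-sum games and all games with identical payoffs.

**Proposition 1** *In a two-player game:*

*(i) Every robust $a$ is individually rational, and either $a$ is efficient or $Y(a)$ is competitive.*

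*(ii) If $a$ is robust and $\pi(b)\gg\pi(a)$, then $b$ is robust if and only if it is efficient.*

*(iii) If $a^*$ is a unilaterally competitive Nash equilibrium, then $R=\{a^*\}\cup D(a^*)$.*

*(iv) If the game is regular, then $R\neq\emptyset$.*

Part (iv) needs some restriction on ties. Suppose the column player is always indifferent, and the row player's best payoff differs between two columns. From any profile where her payoff is not maximal, a Pareto improvement can be reached. From one where it is maximal, a trap can be reached, namely a column with a lower best payoff. Hence $R=\emptyset$.

### 2. Long Run Play

**Proposition 2** *If a two-player game is regular or has a unilaterally competitive Nash equilibrium, then play concentrates on $R$.*

By Proposition 1(iii), this contains SY's Proposition 5 and adds an error bound to it.

The proof follows the satisficing levels down and then up. Traps lower the levels until no trap remains. Level shocks can then raise them, but a rise may create a new trap, so the process might cycle. The key lemma shows that in a regular game, unless a robust profile has been reached, some available rise creates no trap. Once at a robust profile, the players leave only through shocks in quick succession or an exponentially unlikely run of disappointments.

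| | Left | Centre | Right |
|---|---|---|---|
| Top | 4, 1 | 1, 4 | 6, −1 |
| Middle | **2, 3** | **3, 2** | 7, −2 |
| Bottom | −1, 6 | −2, 7 | **5, 5** |

Table 1: A Game without a Pure Equilibrium

In Table 1 only the three bold profiles are individually rational. At levels $(2,3)$ or $(3,2)$, the eight profiles other than (Bottom, Right) form a competitive sink with a single satisfactory profile. The two bold profiles in the middle row are therefore robust, and by Proposition 1(ii) so is the third. The first two are neither efficient nor Nash equilibria, so they fall outside the dichotomy found by SY and by Bendor et al. (2001).

### 3. Selection among Robust Profiles

**Proposition 3** *There is $\delta_0>0$, depending only on the action sets and the fixed parameters of Section Ⅱ, with the following property. Let $a$ be robust in a two-player game with $\pi(a)=(0,0)$ and all payoffs in $[-1-\delta,-1]\cup[0,\delta]$, where $0<\delta<\delta_0$. Then $a$ persists, and*
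$$\lim_{\lambda\to0}\ \liminf_{\varepsilon\to0}\ \mu_{\varepsilon,\lambda}\big(Z(a)\big)=1.$$

For any robust $a$, strictly increasing transformations of the two payoff functions bring the game into this form. Such transformations preserve robustness and the hypotheses of Proposition 2. We obtain a characterisation.

**Corollary** *In a game covered by Proposition 2, a profile is robust if and only if it persists in some ordinally equivalent game. If there are no payoff ties, that game can be chosen so that no other profile persists.*

SY describe mutual cooperation and mutual defection as both having positive long run probability in the Prisoner's Dilemma. This need not survive the limit $\lambda\to0$. List the payoffs as temptation, reward, punishment and sucker's payoff, and take $\delta$ small. With $(\delta,0,-1,-1-\delta)$ only mutual cooperation persists. With $(\delta,\delta/2,0,-1)$ only mutual defection does.

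## Ⅳ. Games with More Players

SY call a game *Pareto optimal* if it has a nonempty set $P$ of profiles with the following properties.

- No member Pareto dominates another, and $\pi(a)\gg\pi(b)$ whenever $a\in P$ and $b\notin P$.
- No unilateral deviation from a member is a member.
- From each non-member, either a chain of unilateral Pareto improvements leads to $P$, or some unilateral deviation makes everyone strictly worse off.

In an *$n$-person Prisoner's Dilemma*, a player facing $k$ cooperating opponents receives $f(k)$ if she cooperates and $g(k)$ if she defects. Both functions are strictly increasing, $f<g$, and $f(n-1)>g(0)$.

**Proposition 4** *In a Pareto optimal game, play concentrates on $P$. In an $n$-person Prisoner's Dilemma, it concentrates on $\{a^*\}\cup D(a^*)$, where $a^*$ is universal defection.*

The first statement adds the bound (2) to SY's Proposition 7. The second extends their leading example to any number of players.

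Proposition 2, however, does not extend to generic three-player games. Our example adapts the roommates problem of Gale and Shapley (1962). Each player names one of the other two. If two players name each other, they form a pair. Payoffs are $(2,1,0)$, $(0,2,1)$ or $(1,0,2)$ when the pair is $\{1,2\}$, $\{2,3\}$ or $\{3,1\}$, respectively. With no pair, everyone receives $-1$.

**Proposition 5** *Change each payoff of this game by less than $1/2$. The resulting game has no robust profile. Moreover, there are $C,\lambda_0>0$ such that, throughout (1), from any state and for any pair, the expected time until that pair is formed with $s_i\le\pi_i(a)+\varepsilon^2$ for all $i$ is at most $C/\varepsilon$.*

So however slowly levels adjust, each partnership gives way to another after a bounded expected number of shocks.

## Ⅴ. Conclusion

In regular two-player games, the robust profiles are exactly the outcomes that can persist for some payoffs with the given rankings. They exist even when pure equilibria do not, and some are neither efficient nor equilibria.

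We have not determined which robust profiles are selected for arbitrary cardinal payoffs. Nor do we treat general patterns of ties, random matching, or the range $\lambda<\varepsilon\log(1/\varepsilon)$.

## Appendix

### Search graphs with two players

Player 1 chooses the row, so she moves within columns. Every sink contains a full row or a full column. A sink with a satisfactory profile contains both, so it meets every sink and is the only one. When such a sink exists we call $\sigma$ *viable*, denote the sink by $Y_\sigma$, and denote its set of satisfactory profiles by $Z_\sigma$. Every profile then has a path to every member of $Z_\sigma$.

If $\sigma$ has a satisfactory profile but is not viable, every sink is a trap different from $A$, and so is competitive.

**Lemma 1** *Let $\sigma$ be viable, let $\tau\ge\sigma$ have a satisfactory profile, and let $X$ be a trap of $G_\tau$. Then $X\subset Y_\sigma$ and $X\cap Z_\sigma\ne\emptyset$.*

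*Proof.* Since $X$ contains a row or a column, it meets $Y_\sigma$. At each $x\in X$ exactly one player is $\tau$-short. Under $\sigma$, either she alone is short or nobody is. So every edge of $G_\tau$ from $x$ is an edge of $G_\sigma$. As $X$ is strongly connected, $X\subset Y_\sigma$.

Now follow a path of $G_\sigma$ from $X$ until it first meets $Z_\sigma$. Its moves are made by $\sigma$-short players, who are also $\tau$-short. The path therefore stays in $X$. ∎

**Lemma 2** *Let $\sigma$ be viable in a regular game. Either $\pi(b)=\sigma$ for all $b\in Z_\sigma$, so that $Z_\sigma\subset R$, or there are $b\in Z_\sigma$ and a viable $\sigma'$ with $\sigma<\sigma'\le\pi(b)$.*

*Proof.* **Case 1: $\sigma\not\ge m$.** Say $\sigma_1<m_1$, and let $r$ be a maximin row. Player 1 is never short in $r$, so player 2 can move at each of its profiles. The row meets $Y_\sigma$, and hence lies in it. It contains some $b\in Z_\sigma$, since otherwise it would be a trap. Put $\tau=(m_1,\sigma_2)$, so that $\sigma<\tau\le\pi(b)$.

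Suppose $G_\tau$ has a trap $X$. By Lemma 1 it contains a member of $Z_\sigma$, at which the $\tau$-short player must be player 1. So $X$ contains a column, and hence a profile of $r$. There the short player must be player 2, so $X$ contains all of $r$. This is impossible, because $b$ is $\tau$-satisfactory. Thus $\tau$ is viable. This case does not use regularity.

**Case 2: $\sigma\ge m$.** All members of $Z_\sigma$ are individually rational. Let $b$ maximise $\pi_1$ on $Z_\sigma$ and put $\tau=\pi(b)$. If $\tau=\sigma$, regularity gives the first alternative. If $\tau>\sigma$ and $\tau$ is viable, the second holds.

Otherwise $G_\tau$ has a competitive trap $X$. By Lemma 1 we can choose $d$ minimising $\pi_2$ on $X\cap Z_\sigma$. If $\pi_1(d)=\tau_1$, regularity would make $d$ $\tau$-satisfactory. So $\pi_1(d)<\tau_1$, and $X$ contains the column of $d$. Competitiveness gives $\pi_2(d)\ge\tau_2$, and regularity makes this inequality strict. Put
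$$\omega=(\sigma_1,\pi_2(d)),\qquad\text{so that }\sigma<\omega\le\pi(d).$$
We show that $\omega$ is viable, which gives the second alternative with the profile $d$.

Suppose $G_\omega$ has a trap $X'$. It contains a member of $Z_\sigma$, at which the $\omega$-short player must be player 2. So $X'$ contains a row and meets $X$. Take any $x\in X\cap X'$. We claim that the player who is $\tau$-short at $x$ is also $\omega$-short.

For player 2 this follows from $\tau_2<\omega_2$. Suppose player 1 is $\tau$-short but not $\omega$-short. Then $\pi_1(x)\ge\sigma_1$ and $\pi_2(x)\ge\tau_2\ge\sigma_2$. Since $X\subset Y_\sigma$, we have $x\in X\cap Z_\sigma$, and hence $\pi_2(x)\ge\pi_2(d)$. But then $x$ is $\omega$-satisfactory, contrary to $x\in X'$. This proves the claim.

It follows that $X\cap X'$ is closed in $G_\tau$, so it equals $X$. Thus $d\in X'$, although $d$ is $\omega$-satisfactory. This is a contradiction. ∎

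**Proof of Proposition 1** (i) If a robust $a$ were not individually rational, Case 1 above with $\sigma=\pi(a)$ would give $b\in Y(a)$ with $\pi(b)>\pi(a)$. If $Y(a)$ is not competitive, it equals $A$, so $a$ is efficient.

(ii) Let $\sigma\gg\pi(a)$. Any sink of $G_\sigma$ meets $Y(a)$. From a common profile, moves by $\pi(a)$-short players lead to $Z(a)$, and these moves are edges of $G_\sigma$. Both players are $\sigma$-short on $Z(a)$, so the sink is $A$. Now take $\sigma=\pi(b)$.

(iii) The row and column of $a^*$ form a sink of $G_{\pi(a^*)}$ whose only satisfactory profile is $a^*$. So $a^*$ is robust, and $D(a^*)\subset R$ by (ii).

Let $\sigma$ be viable. If $\sigma_1\le\pi_1(a^*)$ and $\sigma_2>\pi_2(a^*)$, the row of $a^*$ would be a trap. The symmetric case is excluded likewise. Two possibilities remain.

- If $\sigma\gg\pi(a^*)$, then $Y_\sigma=A$ by the proof of (ii), so $Z_\sigma$ meets $D(a^*)$.
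- If $\sigma\le\pi(a^*)$, then player 2 can move at every profile in the row of $a^*$. This row meets $Y_\sigma$, so $a^*\in Z_\sigma$.

Apply this to $\sigma=\pi(a)$ with $a$ robust. In the first case $a\in D(a^*)$. In the second, $\pi(a)=\pi(a^*)$, and uniqueness of the sink gives $a=a^*$. We have also shown that in these games
$$Z_\sigma\cap R\ne\emptyset\quad\text{for every viable }\sigma. \tag{3}$$

(iv) The least element of $\Sigma$ is viable. Apply Lemma 2 repeatedly. ∎

### Estimates for the process

Here $n$ is arbitrary and (1) holds, with $\lambda_0$ reduced as needed. Constants never depend on $\varepsilon$ or $\lambda$. A scalar added to a vector is added to each coordinate. Put
$$\theta=\varepsilon\log(1/\varepsilon),\qquad\zeta=\varepsilon^2\le\lambda.$$
Let $L\ge1$ bound every player's payoff range. Let $\gamma\in(0,1]$ be at most the distance between any two distinct payoffs of the same player. Let $\ell=O(\log(1/\varepsilon))$ be the least positive integer with $L(1-\rho)^\ell\le\zeta/2$. A state is *settled* if $s\le\pi(a)+\zeta$.

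Part (a) of the next lemma refines an estimate in Chasparis et al. (2013, Proposition 3.3), which SY also use.

**Lemma 3** *Start the unperturbed process at $(a,s,v)$.*

*(a) (Holding.) As long as $a$ is kept, player $i$'s shortfalls sum to at most $H_i=(s_i-\pi_i(a))^+/\lambda+2L/\rho$. The probability that $a$ is kept forever is at least $\exp(-\frac ch\sum_iH_i)$.*

*(b) (Steering.) For each margin $\eta>0$ there are $w,p>0$, depending on payoffs only through $L$, with the following property. Take a sequence of at most $|A|$ moves from $a$, in which any player $i$ who changes her action on leaving a profile $b$ has $\pi_i(b)\le s_i-\eta$. Pauses can be inserted so that the sequence takes at most $w$ periods and is followed exactly with probability at least $p$.*

*(c) (Settling.) The expected time to reach a settled state is at most $C/\varepsilon$. On the event that $a$ is kept, the time itself is at most $C/\varepsilon$.*

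*(d) (Confinement.) Suppose $a$ lies in a competitive sink $X$ of $G_\sigma$ and $s\le\sigma+\zeta$. Suppose $v_i\ge\sigma_i-d$ for every $i$ not short at $a$, where $d\ge0$. Call a switch spurious if the player making it is not short. Until the first spurious switch, the profile stays in $X$, and any player not short at time $t$ has shortfall at most $\zeta+d(1-\rho)^t$.*

*Proof.* (a) The periods with $s_{i,t+1}\ge\pi_i(a)$ contribute at most $(s_i-\pi_i(a))^+/\lambda$. The period, if any, in which the level crosses $\pi_i(a)$ contributes at most $L$. When $s_{i,t}<\pi_i(a)$, the shortfall is at most $|v_{i,t}-\pi_i(a)|\le L(1-\rho)^t$. Summing gives the first claim. The second follows from $1-q(y)\ge e^{-cy/h}$.

(b) Pause for $w'$ periods before each move, where $L(1-\rho)^{w'}\le\eta/3$, and put $w=|A|(w'+1)$. Levels fall by at most $\lambda Lw\le\eta/3$, so each mover has shortfall at least $\eta/3$. Every prescribed individual choice therefore has probability at least $\min\{h,q(\eta/3)/|A|\}$.

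(c) Levels are bounded and never rise, so each player's shortfalls sum to at most $L/\lambda$. The expected number of switches is thus at most $ncL/\lambda$. Discard the first $\ell$ periods and the $\ell$ periods following each switch. In every remaining period, valuations are within $\zeta/2$ of current payoffs.

If in such a period the profile is $b$ and $s_i-\pi_i(b)>\zeta$, this difference falls to at most $1-\lambda/2$ times its value. That can happen at most $1+2\lambda^{-1}\log(L/\zeta)$ times for each pair $(i,b)$. The expected number of unsettled periods is therefore $O(\lambda^{-1}\log(1/\varepsilon))$, which is $O(1/\varepsilon)$ by (1). Without switches, the bound is deterministic.

(d) In a period without a spurious switch, only the single short player can move, so the profile stays in $X$. Suppose $i$ is not short at $t+1$. If she has just moved, then $v_{i,t+1}\ge\sigma_i$. If she has not, she was not short at $t$, since otherwise nobody would have moved. In that case $(\sigma_i-v_i)^+$ contracts by at least the factor $1-\rho$. Induction and $s_{i,t}\le\sigma_i+\zeta$ give the claim. ∎

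A set of states $F'$ is *accessible* from $F$ if there are constants $T,p>0$ such that, from every state of $F$, the perturbed process hits $F'$ within $T/\varepsilon$ periods with probability at least $p$. By the strong Markov property, accessibility is transitive.

For fixed $T$ and $w$, each of the following events has probability bounded away from zero:

- No shock occurs for $T/\varepsilon$ periods.
- The next shock comes between $w$ and $w+1/\varepsilon$ periods from now, affects only a specified player, and is of a specified kind (a level shock alone, or a tremble alone to a specified action).

Conditional on either event, the process is unperturbed until the next shock. In the period of that shock, all players who do not tremble keep their actions with probability at least $h^n$. We combine these facts with Lemma 3 without further comment.

For $\sigma\in\Sigma$ with $\sigma\le\pi(a)$, let $E(a,\sigma)$ be the set of states with profile $a$ and $s\le\sigma+\zeta$. Put $E(a)=E(a,\pi(a))$. By Lemma 3(c) and Markov's inequality, $\bigcup_aE(a)$ is accessible from the whole state space.

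**Lemma 4** *The following sets are accessible from $E(a,\sigma)$:*

*(a) the states in $E(a,\sigma)$ with $s\ge\sigma-\eta$, for any fixed $\eta>0$;*

*(b) $E(b,\sigma)$, if $b$ is satisfactory and $G_\sigma$ has a path from $a$ to $b$;*

*(c) $\bigcup_{b\in X}E(b,\sigma\wedge\pi(b))$, if $G_\sigma$ has a path from $a$ to a competitive trap $X$. Here $\wedge$ is the coordinatewise minimum.*

*Proof.* (a) By Lemma 3(a), holding from a settled state has probability bounded below and lowers levels by $O(\lambda)$. Treat the players in turn, skipping $i$ if $s_i\ge\sigma_i-\eta/2$. Otherwise hold until she receives a level shock, late enough that $v_i\ge\sigma_i-\eta/4$.

The values of $\xi$ that put her level in $[\sigma_i-\eta/2,\sigma_i-\eta/4]$ form a subinterval of $[0,1]$ of length at least $\eta/(4L)$. By full support, such intervals have probability uniformly bounded below. The remaining turns lower her level by only $O(\lambda)$.

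(b) Cut a shortest path at its satisfactory profiles. For each piece, apply (a) with $\eta=\gamma/4$ and hold until a tremble produces the first edge. Levels are then at least $\sigma-\gamma/2$, while a short player $i$ receives at most $\sigma_i-\gamma$. Steer along the rest of the piece with margin $\gamma/2$. The bound $s\le\sigma+\zeta$ is preserved throughout.

(c) As in (b), reach $X$ with $s\le\sigma+\zeta$. Apply Lemma 3(d) with $d=L$, conditioning period by period. Provided $T\varepsilon\le1$, the unperturbed process makes no spurious switch in $T/\varepsilon$ periods with probability at least
$$p'=\exp\{-nc(1+L/\rho)/h\}.$$
By Lemma 3(c), we can fix $T$ so that it fails to settle in that time with probability at most $p'/2$. It therefore settles within $X$ with probability at least $p'/2$. ∎

The last lemma compares entry and exit times, in the spirit of Ellison (2000).

**Lemma 5** *Let $B$ be a nonempty union of sets $Z(a)$ with $a$ robust. Let $\Delta>0$ be such that, for all $a\in B$ and all $i$, no payoff of $i$ lies in $(\pi_i(a)-2\Delta,\pi_i(a))$. Suppose that from every state the process hits $\bigcup_{a\in B}E(a)$ within $T/\varepsilon$ periods with probability at least $\chi>0$, where $T$ is constant and $\chi$ may depend on $\lambda$. Then*
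$$1-\mu_{\varepsilon,\lambda}(S_\Delta(B))\le C\chi^{-1}\big(\theta+e^{-\kappa/\lambda}\big),$$
*where $\kappa>0$ depends on the payoffs and on $B$ only through $L$ and $\Delta$.*

*Proof.* A state is *at rest* if it lies in $S_\Delta(B)$ and $|v_i-\pi_i(a)|\le\zeta$ for all $i$. Let $K$ be the set of states at rest with $s\ge\pi(a)-\Delta/2$. Lemma 4(a) with $\eta=\Delta/4$, followed by $\ell$ periods of holding, shows that $K$ is accessible from $E(a)$ for $a\in B$. So the expected hitting time of $K$ is at most $C/(\chi\varepsilon)$ from every state.

**Step 1: Rounds.** Start at rest at $a$, and write $u=\pi(a)$, $Y=Y(a)$ and $Z=Z(a)$. A *round* consists of a *wait*, up to and including the next period with a shock, followed by a *search*.

The search is a sequence of *attempts*. An attempt prescribes a shortest path of $G_u$ from the current profile to $Z$, with the pauses of Lemma 3(b) for margin $\Delta$, and then $\ell$ periods of holding. If the prescription is violated, a new attempt begins. If it is completed, the round ends.

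An *accident* is any of the following: a switch not caused by a tremble during the wait, simultaneous shocks to two players, a shock during the search, or an exit from $Y$. We stop the round at an accident.

The estimates in this step assume $u-\Delta\le s\le u+\zeta$, which Step 2 will ensure. The satisfactory profiles of $Y$ are exactly those in $Z$. Every prescribed mover is therefore short, and receives at most $u_i-2\Delta\le s_i-\Delta$. By Lemma 3(a,b), there is $p_0>0$ such that each attempt

- is violated without an accident with conditional probability at most $1-p_0$,
- lasts at most $w+\ell$ periods, and
- lowers each level by at most $\lambda W$, where $W=wL+1+2L/\rho$.

The expected length of a search is thus at most $(w+\ell)/p_0$, and a completed round ends at rest.

A wait has expected length at most $1/\varepsilon$, and shortfalls during it are at most $2\zeta$. So the first kind of accident has probability $O(\varepsilon)$, as does the second. The third has probability $O(\varepsilon\ell)$. The fourth is impossible if $Y=A$. Otherwise $Y$ is competitive, and the search starts in $Y$ under the hypotheses of Lemma 3(d) with $d=\zeta$. A first spurious switch then has probability at most $2nc\zeta$ per period.

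Altogether, a round has an accident with conditional probability at most $C_1\theta$. The constants $p_0$, $W$ and $C_1$ depend on payoffs only through $L$ and $\Delta$.

**Step 2: Blocks.** Put $z_i=\max\{u_i-s_i,\Delta/4\}$, and assume $\zeta\le\Delta/8$. During a wait, each new level lies between the old level and a valuation within $\zeta$ of $u_i$. Hence waits preserve $s\le u+\zeta$ and do not increase $z_i$. Searches do not raise levels.

A level shock with $\xi\ge7/8$ at the end of a wait *resets* $z_i$ to $\Delta/4$. Each period with a shock contains such a shock for $i$ with probability at least some $p_1>0$, which is independent of payoffs.

Put
$$M=\Big\lfloor\frac{\Delta}{4\lambda W}\Big\rfloor,\qquad N=\Big\lfloor\frac\beta\lambda\Big\rfloor,\qquad \beta=\min\Big\{\frac{p_0\Delta}{16W},\frac1{4C_1}\Big\}.$$
A *block* starts in $K$ and consists of $N$ rounds. It stops and *fails* at an accident, or when an $(M+1)$th attempt would be needed. It also fails if it is completed without a reset for some player.

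The attempts in a block raise $z_i$ by at most $\Delta/4$ in total. So $z_i\le3\Delta/4$ while the block runs, as Step 1 requires. A successful block ends with $z_i\le\Delta/2$ for all $i$, and hence in $K$.

For small $\lambda$ we have $N\le Mp_0/2$. By Chernoff's bound, the probability of needing too many attempts is at most
$$\Pr\{\mathrm{Bin}(M,p_0)<N\}\le e^{-Mp_0/8}.$$
A block therefore fails with conditional probability at most
$$\phi=NC_1\theta+e^{-Mp_0/8}+n(1-p_1)^N\le C\big(N\theta+e^{-\kappa/\lambda}\big),$$
with $\kappa$ as in the statement. Since $\theta\le\lambda$, we have $NC_1\theta\le1/4$, so $\phi\le1/2$ for small $\lambda$.

**Step 3: Counting periods.** Start the first block on hitting $K$. After each block, start another as soon as the state is in $K$. States during waits lie in $S_\Delta(B)$. The expected number of periods outside $S_\Delta(B)$ between the starts of consecutive blocks is therefore at most
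$$J=CN\log(1/\varepsilon)+C\phi/(\chi\varepsilon).$$

Let $\nu_t$ count the blocks begun before $t$. Each succeeds with conditional probability at least $1/2$, each success contains $N$ shocks, and all but the last block end by $t$. Hence
$$N(\mathbb E\nu_t/2-1)\le n\varepsilon t.$$
Starting the process from $\mu_{\varepsilon,\lambda}$, we obtain
$$t\big(1-\mu_{\varepsilon,\lambda}(S_\Delta(B))\big)\le \frac{C}{\chi\varepsilon}+\Big(2+\frac{2n\varepsilon t}N\Big)J.$$
Divide by $t$ and let $t\to\infty$. ∎

### The long run results

**Proof of Proposition 2** We may assume $\Delta\le\gamma/2$. By Lemma 5, it suffices to show that $\mathcal E=\bigcup_{b\in R}E(b)$ is accessible from each $E(a,\sigma)$.

Suppose first that $\sigma$ is viable. By Lemma 4(b), $E(b,\sigma)$ is accessible for every $b\in Z_\sigma$. If some such $b$ is robust we are done, because $E(b,\sigma)\subset E(b)$. By (3), this covers games with a unilaterally competitive equilibrium. In a regular game with no such $b$, Lemma 2 gives $b\in Z_\sigma$ and a viable $\sigma'>\sigma$ with $E(b,\sigma)\subset E(b,\sigma')$. Repeat the argument from $E(b,\sigma')$. It ends because $\Sigma$ is finite.

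For general $\sigma$, use induction on the partial order of $\Sigma$. If $\sigma$ is not viable, a path leads from $a$ to a competitive trap $X$. Lemma 4(c) makes $\bigcup_{b\in X}E(b,\sigma\wedge\pi(b))$ accessible. Since $\sigma\wedge\pi(b)<\sigma$ for every $b\in X$, the induction hypothesis applies to each set in this union. ∎

**Proof of Proposition 3** For $\delta\le1$, we apply Lemma 5 with $B=Z(a)$, $L=3$ and $\Delta=1/2$. Its constant $\kappa$ then does not depend on the payoffs, although the other constants may.

To bound $\chi$, first let the process settle at some profile $b$. Apply Lemma 4(a) with $\sigma=\pi(b)$ and $\eta=\gamma/4$. From then on we use no level shocks, so $s\le\delta+\zeta$.

Suppose $\pi(b)\ge0$. Hold until player 2 trembles to $a_2$. The profile $(b_1,a_2)$ is in the column of $a$, hence in $Y(a)$, and levels are at least $-1/2$. Steer along a shortest path of $G_{\pi(a)}$ to $Z(a)$ with margin $1/2$, and hold until the state is settled. By Lemma 3(a,c), this last stage takes $O(1/\varepsilon)$ periods and has probability at least a constant times $e^{-2c\delta/(h\lambda)}$.

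Otherwise we may suppose $\pi_2(b)<0$. Then $s_2\le-1+\zeta\le\pi_2(x)+\delta+\zeta$ for every profile $x$. Hold until player 2 trembles to $a_2$.

- If $\pi_1(b_1,a_2)<\pi_1(b)$, steer player 1 to $a_1$ with margin $\gamma/2$.
- If not, hold until she trembles to $a_1$. This has probability at least a constant times $e^{-c\delta/(h\lambda)}$.

Finally hold at $a$ until the state is settled. Since $s_2\le0$, this too has probability at least a constant times $e^{-c\delta/(h\lambda)}$.

In all cases we can take $\chi=pe^{-2c\delta/(h\lambda)}$ for a constant $p>0$. Lemma 5 gives
$$1-\mu_{\varepsilon,\lambda}\big(S_{1/2}(Z(a))\big)\le Ce^{2c\delta/(h\lambda)}\big(\theta+e^{-\kappa/\lambda}\big).$$
With $\delta_0=\min\{1,h\kappa/(2c)\}$, the right side vanishes as $\varepsilon\to0$ and then $\lambda\to0$.

It remains to show that $a$ itself persists. By Lemma 4(b), $E(a)$ is accessible from $S_{1/2}(Z(a))$. From $E(a)$, the profile is kept for $1/\varepsilon$ periods with probability bounded below. So, from any state in $S_{1/2}(Z(a))$, the expected fraction of the next $C/\varepsilon$ periods spent at $a$ is bounded below. By stationarity, $\mu_{\varepsilon,\lambda}(a)$ is at least a positive constant times $\mu_{\varepsilon,\lambda}(S_{1/2}(Z(a)))$. ∎

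**Proof of Proposition 4** In each case we verify the hypotheses of Lemma 5 with constant $\chi$ and $\Delta\le\gamma/2$.

*Pareto optimal games.* Let $a\in P$. In $G_{\pi(a)}$, everyone is short at every non-member, and every member has an edge to a non-member. The graph is thus strongly connected, $a$ is robust, and $Z(a)\subset P$.

Let $a\notin P$. Then $G_{\pi(a)}$ has a path from $a$ to $P$, either along the chain of improvements or through a profile at which everyone is short. Lemma 4(b) gives the required accessibility.

*Prisoner's Dilemma.* The profile $a^*$ and its unilateral deviations form a competitive sink of $G_{\pi(a^*)}$ in which only $a^*$ is satisfactory. So $a^*$ is robust and $Z(a^*)=\{a^*\}$.

Let $\pi(a)\gg\pi(a^*)$, and let $a$ have $k$ cooperators. Each coordinate of $\pi(a)$ is $f(k-1)$ or, if $k<n$, the larger number $g(k)$. In $G_{\pi(a)}$, consider a profile with $j\ge1$ cooperators. If no cooperator is short, then $j\ge k$, so no defector is short either. Hence some edge always reduces the number of cooperators. Everyone is short at $a^*$, so the graph is strongly connected.

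It follows that $D(a^*)$ consists of robust profiles and is a union of sets $Z(b)$. By Lemma 4(b), $E(b)$ is accessible from $E(a)$ for some $b\in D(a^*)$.

Now let the process be settled at a profile $a\ne a^*$ that does not satisfy $\pi(a)\gg\pi(a^*)$. Its cooperators receive at most $g(0)$. Call a player *locked* if she defects, $s_i\le g(0)+\zeta$ and $v_i\ge g(0)$. Hold until a cooperator trembles to defection, which locks her, and then let the process settle without shocks.

A locked player stays locked until she is shocked or switches. Her shortfall is at most $\zeta$, so she switches within $O(1/\varepsilon)$ periods with probability $O(\varepsilon)$. Each repetition therefore adds a locked player with probability bounded below. After at most $n$ repetitions, the process is settled at $a^*$ or at a profile that strictly dominates it. ∎

**Proof of Proposition 5** Let $a$ have the pair $\{1,2\}$. In $G_{\pi(a)}$, player 1 alone is short at both profiles with the pair $\{2,3\}$, so these form a competitive trap. If player 2 deviates from $a$, the new profile either lies in this trap or has no pair. In the latter case everyone is short, and one more edge reaches the trap.

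Thus $a$ is not robust. By Lemma 4(c), the settled states with the pair $\{2,3\}$ are accessible from $E(a)$. The same argument applies cyclically to the other two pairs.

From a profile with no pair, one deviation forms a pair and benefits everyone. Such a profile is not robust, and Lemma 4(b) leads from it to a settled state with a pair.

The settled states with any given pair are therefore accessible from the whole state space. Repeated trials bound their expected hitting time by $C/\varepsilon$. ∎
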